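\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sfR}{\mathsf{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{exa}{Example}

\begin{document}

\title{Source Coding with Focal Loss via Bin Packing:\\ Nearly Matching Bounds and Refined Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the focal loss, a memoryless source is known to have the same distortion-rate function as under the log loss. This work quantifies what that limit hides, for fixed-length codes, average distortion, finite alphabets, and any focus parameter $\gamma>0$. We give a single-shot converse for codes of size $M$ and show that it is achieved with $O(\log M)$ additional messages. For non-lattice memoryless sources, we then find the leading term of the gap to the distortion-rate function, with an explicit constant, at every rate below the logarithm of the alphabet size except one, where the constant vanishes. Weaker results are given for lattice sources.
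\end{abstract}

\section{Introduction}
In source coding with soft reconstruction, the decompressor returns a distribution and is charged according to the mass that it places on the true symbol. The usual charge is the log loss. The focal loss, which is widely used to train classifiers, discounts symbols that already receive a large mass. Dytso and Cardone~\cite{DC} proposed it as a distortion measure. Let $\cP(\cX)$ be the set of distributions on a finite alphabet $\cX$.

\begin{definition}[Focal loss distortion]
For a focus parameter $\gamma$, the distortion between $x\in\cX$ and $\hat P\in\cP(\cX)$ is $\ell(\hat P(x))$, where\footnote{Logarithms are natural and $\gamma>0$ throughout. As in~\cite{DC}, symbol weights are absorbed into the source distribution.}
\[
\ell(t)=(1-t)^\gamma\ln(1/t),\qquad \ell(0)=\infty .
\]
\end{definition}

Let $d^*(M;\gamma)$ be the least average distortion with $M$ messages. It is shown in~\cite{DC} that, for every positive $Q\in\cP(\cX)$,
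\begin{equation}\label{eq:DC}
[H(X)-\ln M-h_\gamma]^+\le d^*(M;\gamma)\le
\bbE\left[1\{MQ(X)<1\}\,\ell\left(\frac{MQ(X)}{1+MQ(X)}\right)\right],
\end{equation}
where $h_\gamma=\max_{\hat P}\ln\sum_x e^{-\ell(\hat P(x))}$. The authors deduce that the distortion-rate function of a memoryless source is $[H(X)-\sfR]^+$, whatever the value of $\gamma$, and they suggest improving the converse at finite blocklength. We strengthen both bounds in~\eqref{eq:DC} and refine the asymptotic result, by treating a code as a packing of items of adjustable size into unit bins.

\subsection{Literature Review}
Coding under the log loss was studied asymptotically in~\cite{CW} and in the single-shot setting in~\cite{NW,SV}. For that loss, an optimal compressor maximizes the entropy of its output. This problem was shown in~\cite{CGV} to be strongly NP-hard and was approximated within $0.087$ bits. Error exponents under the log loss appear in~\cite{JW}. For regular per-letter distortion measures, the gap to the distortion-rate function is of order $\ln n/n$~\cite{ZYW}. Refined asymptotics of almost lossless coding at rates above the entropy go back to~\cite{CL}.

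The focal loss is due to~\cite{Lin}. The minimizer of its expectation, which solves our problem for $M=1$, was described in~\cite{Char,SCD}; the map $\tau$ below is taken from there. For general $M$, we know of no earlier improvement of~\eqref{eq:DC}.

From bin packing we borrow the pattern linear program~\cite{GG}, dual feasible functions~\cite{Lueker}, the rounding theorem of Hoberg and Rothvoss~\cite{HR}, and the perfect packing of non-increasing densities~\cite{Kar,Lou}.

\subsection{Paper Contributions and Outline}
Section~\ref{sec:def} restates the problem in terms of packings. Section~\ref{sec:conv} gives a converse that contains the one in~\eqref{eq:DC}. Section~\ref{sec:ach} shows that it is tight up to $O(\log M)$ messages and sharpens the upper bound in~\eqref{eq:DC}. Section~\ref{sec:asym} contains the main result, Theorem~\ref{thm:main}. For non-lattice memoryless sources, it determines the gap to the distortion-rate function up to a factor $1+o(1)$ at all rates in $[0,\ln|\cX|)$ but one. Section~\ref{sec:concl} lists what remains open.

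\section{Definitions and Single-Shot Preliminaries}\label{sec:def}
Let $X\sim P$, with $P(x)>0$ for all $x\in\cX$. A code of size $M$ consists of a compressor $f:\cX\to\{1,\dots,M\}$ and a decompressor $m\mapsto\hat P_m\in\cP(\cX)$. The infimum of $\bbE[\ell(\hat P_{f(X)}(X))]$ over such codes is $d^*(M;\gamma)$.

Say that \emph{sizes} $t_x\in[0,1]$, $x\in\cX$, \emph{fit in $M$ bins} if $\cX$ can be split into at most $M$ sets, each of total size at most one. For any code, the sizes $t_x=\hat P_{f(x)}(x)$ fit in $M$ bins. Conversely, sizes that fit can be increased until they sum to one in each nonempty bin. Since $\ell$ is decreasing,
\begin{equation}\label{eq:pack}
d^*(M;\gamma)=\min\{\bbE[\ell(t_X)]:\ (t_x)\text{ fit in $M$ bins}\}.
\end{equation}
In the $n$-letter setting of~\cite{SV,DC}, reconstructions lie in $\cP(\cX^n)$ and the distortion is divided by $n$. If $d_n^*(M;\gamma)$ denotes the resulting limit for a memoryless source, then $n\,d_n^*(M;\gamma)$ is the single-shot limit of the product distribution $P^n$.

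\section{Converse}\label{sec:conv}
\subsection{Auxiliary Results}
The slope of the loss is
\begin{equation}\label{eq:a}
a(t)=-\ell'(t)=(1-t)^\gamma\Phi(t),\qquad
\Phi(t)=\frac1t+\gamma\frac{\ln(1/t)}{1-t}=\frac1t+\gamma\int_0^\infty\frac{dy}{(t+y)(1+y)} .
\end{equation}
Hence $a$ decreases strictly from $\infty$ to $0$, and $t\Phi(t)$ is concave and increases from $1$ to $1+\gamma$. In particular, $ta(t)\le1+\gamma$, and $ta(t)=1+O(t\ln(1/t))$ as $t\to0$. For $u>0$, let $\tau(u)$ solve $u\,a(\tau)=1$, and put
\[
F(u)=\min_t\,[u\ell(t)+t]=u\ell(\tau(u))+\tau(u),\qquad G(u)=F(u)+u\ln u-u .
\]

\begin{prop}\label{prop:G}
The following properties hold.
\begin{enumerate}
\item $\tau(u)\le(1+\gamma)u$, and $\tau(u)\sim u$ as $u\to0$.
\item $G(u)\sim-\gamma u^2\ln(1/u)$ as $u\to0$, and $G(u)\sim u\ln u$ as $u\to\infty$.
\item For $1<s<2$,
\begin{equation}\label{eq:C}
C_\gamma(s):=\int_0^\infty\frac{G(u)}{u^{1+s}}\,du
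=\frac1{s(s-1)}\left[\frac1{s-1}-\int_0^1\big(a(t)^s-t^{-s}\big)dt\right].
\end{equation}
This function has exactly one zero. It is positive to the left of the zero and negative to the right.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
1) This follows from $\tau/u=\tau a(\tau)$.

2) Let $k(t)=\ln(1/t)-\ell(t)$, so that $k(t)\sim\gamma t\ln(1/t)$ as $t\to0$. We have $G(u)=\min_t[u\ln(u/t)+t-u-uk(t)]$ and $u\ln(u/t)+t-u\ge0$. Thus $-uk(\tau(u))\le G(u)\le-uk(u)$ for $u\le1$, which gives the first claim. The second follows from $0\le F\le1$.

3) Since $F'=\ell(\tau)$, we have $G-uG'=\tau-u$. Integration by parts gives $(1-s)C_\gamma(s)=\int_0^\infty(\tau-u)u^{-1-s}du$. Now substitute
\[
\tau(u)-u=\int_0^1\big(1\{u>1/a(t)\}-1\{u>t\}\big)dt-(u-1)^+ .
\]
Fubini's theorem applies because $a^s-t^{-s}$ is integrable, and it yields~\eqref{eq:C}.

The function $\ln(ua(u))$ is concave on $(0,1)$, starts at $0$ with slope $+\infty$, and tends to $-\infty$. Therefore $(G/u)'=(u-\tau)/u^2$ is first negative and then positive. By 2), $G$ is negative on some interval $(0,u_0)$ and positive on $(u_0,\infty)$. It follows that $u_0^sC_\gamma(s)$ is strictly decreasing. By 2) again, its limits at $s=1$ and $s=2$ are $+\infty$ and $-\infty$.
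\end{IEEEproof}

\begin{definition}
A function $w:[0,1]\to[0,\infty)$ is \emph{dual feasible} if $\sum_xw(\hat P(x))\le1$ for all $\hat P\in\cP(\cX)$.
\end{definition}

\begin{lemma}\label{lem:dff}
If $w\ge0$ is convex on $[0,\frac12]$, $w(0)=0$, and $w(t)+w(1-t)=1$ for all $t$, then $w$ is dual feasible.
\end{lemma}
\begin{IEEEproof}
On $[0,\frac12]$, convexity makes $w$ superadditive and gives $w(t)\le t$. The latter settles the case in which no mass exceeds $\frac12$. If one mass is $1-t>\frac12$, the others contribute at most $w(t)$.
\end{IEEEproof}

\subsection{Converse Bound}
\begin{theorem}\label{thm:conv}
With the supremum taken over dual feasible $w$ and $\lambda\ge0$,
\begin{equation}\label{eq:conv}
d^*(M;\gamma)\ge\underline d(M;\gamma):=\sup_{w,\lambda}\left\{\sum_x\min_{0\le t\le 1}\big[P(x)\ell(t)+\lambda w(t)\big]-\lambda M\right\},
\end{equation}
where a minimum that is not attained is read as an infimum.
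\end{theorem}
\begin{IEEEproof}
The sizes $t_x=\hat P_{f(x)}(x)$ of a code satisfy $\sum_xw(t_x)\le\sum_m\sum_xw(\hat P_m(x))\le M$. Hence $\bbE[\ell(t_X)]\ge\sum_x[P(x)\ell(t_x)+\lambda w(t_x)]-\lambda M$.
\end{IEEEproof}

To recover the converse in~\eqref{eq:DC}, take $\lambda=0$, or take $w=e^{-\ell-h_\gamma}$ and $\lambda=1/M$ and use $py+ce^{-y}\ge p\ln(c/p)+p$.

\section{Achievability}\label{sec:ach}
Our first bound shows that Theorem~\ref{thm:conv} loses only $O(\ln(2M)/M)$ nats of rate.

\begin{theorem}\label{thm:ach}
There is an absolute constant $c$ such that, for all $\cX$, $P$, $\gamma$ and $M$,
\[
d^*\big(M+\lceil c\ln(2M)\rceil;\gamma\big)\le\underline d(M;\gamma)\le d^*(M;\gamma).
\]
\end{theorem}
\begin{IEEEproof}
A \emph{pattern} is a multiset of sizes, called slots, with sum at most one. We use the following result~\cite[Thm.~2]{HR}. Suppose that nonnegative weights on patterns, of total weight at most $M$, supply at least as many slots of each size as there are items of that size. Then the items fit in $M+O(\ln(2M))$ bins, with an absolute implied constant.

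\emph{Duality.} Fix an integer $J\geq 1$ and let $\ell_j=\ell(\min\{1,(j+1)/J\})$ for $0\le j\le J$. Let $C$ range over the patterns with slots in $\{1/J,\dots,1\}$, and let $C_j$ count the slots of size $j/J$. Minimize $\sum_{x,j}P(x)\ell_jy_{xj}$ over $y,z\ge0$ subject to
\[
\sum_jy_{xj}=1\ \ (x\in\cX),\qquad \sum_xy_{xj}\le\sum_Cz_CC_j\ \ (j\ge1),\qquad\sum_Cz_C\le M .
\]
This linear program is feasible and bounded. By duality, its value is $\sum_x\min_j[P(x)\ell_j+\lambda w_j]-\lambda M$ for some $\lambda\ge0$ and $w_j\ge0$ with $w_0=0$ and $\sum_jC_jw_j\le1$ for all $C$. The function $w(t)=w_{\lfloor Jt\rfloor}$ is dual feasible, and $\ell(t)\ge\ell_{\lfloor Jt\rfloor}$. So the value is at most $\underline d(M;\gamma)$.

\emph{Rounding.} Take an optimal $(y,z)$ and label the symbols $1,2,\dots$ in order of decreasing probability. Let $N_j=\sum_x\sum_{i\ge j}y_{xi}$ and $j(x)=\max\{j:x\le\lceil N_j\rceil\}$. The set $\{x:j(x)\ge j\}$ consists of the $\lceil N_j\rceil$ most likely symbols, so its probability is at least $\sum_xP(x)\sum_{i\ge j}y_{xi}$. Since $\ell_j$ is non-increasing, summation by parts gives $\bbE[\ell_{j(X)}]\le\underline d(M;\gamma)$.

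Give $x$ the size $j(x)/J$, and put symbol $1$ in a bin of its own. For each $j\ge1$, at most $N_j$ other symbols have size at least $j/J$, while $z$ supplies at least $N_j$ slots that large. After splitting weights and shrinking slots, the result of~\cite{HR} applies. Hence all the sizes fit in $M+\lceil c\ln(2M)\rceil$ bins.

Finally, let $J\to\infty$ along a subsequence on which the partition is fixed and the sizes converge. The limiting sizes fit in the same bins. As $\ell:[0,1]\to[0,\infty]$ is continuous, their average loss is at most $\underline d(M;\gamma)$.
\end{IEEEproof}

The second bound uses the greedy compressor of~\cite{SV,DC}, with a sharper analysis for the case in which small items carry half of the volume.

\begin{theorem}\label{thm:greedy}
Let $t_x\in(0,1]$ and $\delta>0$ satisfy $\sum_xt_x\le M$ and $\sum_{x:t_x>\delta}t_x\le M/2$. Then
\[
d^*(M;\gamma)\le\bbE\left[1\{t_X<1\}\,\ell\left(\frac{t_X}{1+\min\{t_X,\delta\}}\right)\right]\le\bbE[\ell(t_X)]+(1+\gamma)\delta .
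\]
\end{theorem}
\begin{IEEEproof}
\emph{Compressor.} Go through the symbols in order of decreasing size, and assign each to a message of least current load.

\emph{Decompressor.} If message $m$ has final load $S_m>0$, let $\hat P_m(x)=t_x/S_m$ on $f^{-1}(m)$.

\emph{Average distortion analysis.} A symbol that is alone in its message has zero loss. Suppose that $m$ has several symbols, that $j$ is the last one, and that $S'$ is its load just before $j$ arrives. Then $t_j\le S'\le\frac1M\sum_{i<j}t_i<1$, so no symbol of $m$ has size one. If $t_j>\delta$, then $S'\le\frac12$ and $S_m\le2S'\le1$. Otherwise, $S_m<1+t_j\le1+\min\{t_x,\delta\}$ for all $x\in f^{-1}(m)$. This proves the first inequality. The second follows from $ta(t)\le1+\gamma$.
\end{IEEEproof}

The upper bound in~\eqref{eq:DC} is the case $\delta=1$, $t_x=\min\{1,MQ(x)\}$.

\section{Asymptotics, Comparisons, and Evaluations}\label{sec:asym}
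\subsection{Asymptotics}
Let $P$ be non-uniform; uniform sources are solved in Example~\ref{ex:unif}. Write $H=H(X)$ and $M=\lfloor e^{n\sfR}\rfloor$. We study the unnormalized gap to the distortion-rate function,
\[
\Delta_n=n\,d_n^*(M;\gamma)-[nH-\ln M]^+ .
\]
The asymptotic theorem of~\cite{DC} concerns the statement $\Delta_n=o(n)$.

Let $\Lambda(s)=\ln\sum_xP(x)^s$ and $P_s=P^se^{-\Lambda(s)}$. Let $m_s$ and $V_s$ be the mean and variance of $\ln(1/P(X))$ under $P_s$. Then $H(P_s)=sm_s+\Lambda(s)$ and $D(P_s\|P)=(1-s)m_s-\Lambda(s)$. Both $m_s$ and $H(P_s)$ are strictly decreasing in $s>0$ and equal $H$ at $s=1$. The source is \emph{lattice} if all the values $\ln P(x)$ lie in one coset of $\eta\mathbb Z$ for some $\eta>0$; the largest such $\eta$ is its span. Binary sources are lattice, while almost every source with $|\cX|\ge3$ is not.

For $0<s<1$, define
\[
\|a\|_s=\left(\int_0^1a^s\right)^{1/s},\qquad b(t)=\frac{a(t)^s+a(1-t)^s}2,\qquad\bar b(t)=\frac1t\int_0^tb .
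\]
Let $t^\star$ minimize $\bar b$ over $(0,\frac12]$. Let $\hat b$ equal $b$ on $(t^\star,1-t^\star)$ and equal the constant $\bar b(t^\star)$ on the rest of $[0,1]$. Finally, set
\begin{equation}\label{eq:K}
K_\gamma(s)=\int_0^1\hat b(t)^{1/s}\,dt .
\end{equation}
If $t^\star=\frac12$, then $K_\gamma(s)=\|a\|_s$.

\begin{theorem}\label{thm:main}
Let the source be memoryless and non-uniform, and fix $\gamma>0$ and $0\le\sfR<\ln|\cX|$.
\begin{enumerate}
\item[(a)] If $\sfR\le m_2$, then $\Delta_n\sim-\gamma\,c_n\,e^{n(\sfR+\Lambda(2))}$, where $c_n=n(m_2-\sfR)$ for $\sfR<m_2$ and $c_n=\sqrt{nV_2/(2\pi)}$ for $\sfR=m_2$.
\item[(b)] If $m_2<\sfR<H$ and $P$ is non-lattice, let $s\in(1,2)$ solve $m_s=\sfR$. Then
\[
\Delta_n=\big(C_\gamma(s)+o(1)\big)\frac{e^{-nD(P_s\|P)}}{\sqrt{2\pi nV_s}} .
\]
\item[(c)] If $\sfR=H$, then $\Delta_n\sim\sqrt{nV_1/(2\pi)}$.
\item[(d)] If $\sfR>H$ and $P$ is non-lattice, let $s\in(0,1)$ solve $H(P_s)=\sfR$. Then
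\[
\Delta_n\sim K_\gamma(s)\,\frac s{1-s}\,\frac{e^{-nD(P_s\|P)}}{(2\pi s^2nV_s)^{1/(2s)}} .
\]
\end{enumerate}
If $P$ is lattice with span $\eta$, then (d) holds up to constant factors, and (b) holds with $C_\gamma(s)$ replaced by $\eta\sum_uG(u)u^{-s}$. This sum runs over $u\in e^{n\sfR}P(x_0)^ne^{\eta\mathbb Z}$, for any $x_0\in\cX$.
\end{theorem}

The proof needs two tools. The first is a standard tilting estimate.

\begin{lemma}\label{lem:llt}
Let $s>0$ and $\ln\beta=nm_s+o(\sqrt n)$. Let $\varphi$ be piecewise continuous, with $|\varphi(u)|\le Au^s\min\{u,1/u\}^\epsilon$ for some $A,\epsilon>0$. If $P$ is non-lattice, then
\[
\frac{\sqrt{2\pi nV_s}}{\beta^se^{n\Lambda(s)}}\sum_{x\in\cX^n}\varphi(\beta P^n(x))=\int_0^\infty\frac{\varphi(u)}{u^{1+s}}\,du+o(1).
\]
If $P$ is lattice, the integral is replaced by $\eta\sum_u\varphi(u)u^{-s}$ over $u\in\beta P(x_0)^ne^{\eta\mathbb Z}$.
\end{lemma}
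\begin{IEEEproof}
The left side equals $\sqrt{2\pi nV_s}\,\bbE[e^{-sY}\varphi(e^Y)]$, where $Y=\ln(\beta P^n(X^n))$ and $X^n\sim P_s^n$. For a non-lattice i.i.d.\ sum with finite variance, the local limit theorem~\cite{Stone} states that, for each $h>0$ and uniformly in $y$,
\[
\sqrt{2\pi nV_s}\;\bbP[y<Y-\bbE Y\le y+h]=he^{-y^2/(2nV_s)}+o(1).
\]
Since $\bbE Y=o(\sqrt n)$, the scaled probability of each bounded interval tends to its length. The scaled probabilities of all unit intervals are uniformly bounded. Approximate $e^{-sy}\varphi(e^y)$ by step functions on a large interval, and use its exponential decay outside. In the lattice case, use instead the same estimate for point masses, with $\eta$ in place of $h$~\cite{GK}.
\end{IEEEproof}

The second tool describes a typical bin of an asymptotically optimal code at rates above $H$. It is proved in Appendix~\ref{app:pack}.

\begin{prop}\label{prop:pack}
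Let $0<s<1$ and $N=a^s/\hat b$.
\begin{enumerate}
\item The point $t^\star$ is unique, and $t^\star=\frac12$ if and only if $\|a\|_s\ge a(\frac12)$. The function $\hat b$ is continuous, and it is non-decreasing on $[0,\frac12]$. The function $N$ decreases strictly from $\infty$ to $0$.
\item There is a random finite list of positive numbers with sum one in which, for each $t\in(0,1]$, the expected number of entries larger than $t$ is $N(t)$.
\end{enumerate}
\end{prop}

Since $\hat b$ is symmetric about $\frac12$ and is obtained from $b$ by averaging, for every real $r$ we also have
\begin{equation}\label{eq:avg}
\int_0^1\hat b^{\,r}a^s=\int_0^1\hat b^{\,r}b=\int_0^1\hat b^{\,r+1}.
\end{equation}
In particular, $\int_0^1N=1$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Sums over $x$ run over $\cX^n$, and $\imath_n=\ln(1/P^n(X^n))$.

\emph{Parts (a) and (b).} Let $\Gamma(\beta)=\frac1\beta\sum_xG(\beta P^n(x))$. By the definition of $G$,
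\begin{equation}\label{eq:ident}
\frac1\beta\Big(\sum_xF(\beta P^n(x))-M\Big)=nH-\ln M+\Gamma(\beta)+\Big[\ln\frac M\beta+1-\frac M\beta\Big].
\end{equation}
Theorem~\ref{thm:conv} with $w(t)=t$ and $\lambda=1/M$ therefore gives $\Delta_n\ge\Gamma(M)$.

For the upper bound, choose $\beta^\star$ so that the sizes $t_x=\tau(\beta^\star P^n(x))$ sum to $M$. If $\beta$ is a fixed multiple of $M$, then $\beta P^n(X^n)\to0$ in probability, because $\sfR<H$. Proposition~\ref{prop:G} and bounded convergence then give $\sum_x\tau(\beta P^n(x))\sim\beta$. By monotonicity, $\beta^\star\sim M$.

Fix $\epsilon>0$ and let $\delta=\tau(\beta^\star e^{-n(H-\epsilon)})$. Then
\[
\sum_{x:t_x>\delta}t_x\le(1+\gamma)\beta^\star\,\bbP[\imath_n<n(H-\epsilon)]=o(M),
\]
so Theorem~\ref{thm:greedy} applies for large $n$. The quantity $\bbE[\ell(t_{X^n})]$ is the left side of~\eqref{eq:ident} at $\beta^\star$, and the bracket in~\eqref{eq:ident} is at most zero. Hence
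\begin{equation}\label{eq:sand}
\Gamma(M)\le\Delta_n\le\Gamma(\beta^\star)+O\big(e^{-n(H-\sfR-\epsilon)}\big).
\end{equation}
For $1<s\le2$, strict convexity gives $\Lambda(s)>-(s-1)H$, so $(s-1)\sfR+\Lambda(s)>-(H-\sfR)$. For small $\epsilon$, the last term in~\eqref{eq:sand} is thus exponentially smaller than the scales in (a) and (b).

It remains to evaluate $\Gamma(\beta)$ when $\beta\sim e^{n\sfR}$. In case (b), apply Lemma~\ref{lem:llt} with $\varphi=G$. The lattice sum is continuous and periodic in $\ln\beta$, so replacing $\beta$ by $e^{n\sfR}$ changes it by $o(1)$. In case (a), write
\[
\Gamma(\beta)=\beta e^{n\Lambda(2)}\,\bbE_{P_2^n}[G(U)/U^2],\qquad U=\beta P^n(X^n).
\]
By Proposition~\ref{prop:G}, for each $\epsilon>0$ the function $|G(u)/u^2+\gamma\ln^+(1/u)|-\epsilon\ln^+(1/u)$ is bounded above. The law of large numbers, or the central limit theorem when $\sfR=m_2$, together with uniform integrability, gives $\bbE_{P_2^n}[(\imath_n-\ln\beta)^+]\sim c_n\to\infty$. This proves (a).

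\emph{Part (c).} By Proposition~\ref{prop:G}, $F(u)/u-\ln^+(1/u)$ is bounded below. Apply Theorem~\ref{thm:conv} with $w(t)=t$ and $\lambda=1/M$, and Theorem~\ref{thm:greedy} with $t_x=\min\{1,MP^n(x)\}$ and $\delta=1$. Together they give $\Delta_n=\bbE[(\imath_n-\ln M)^+]+O(1)$, and the central limit theorem applies as before.

\emph{Part (d), normalization.} For large $n$ we have $\Delta_n=n\,d_n^*(M;\gamma)$. Define $\beta$ by $\beta^se^{n\Lambda(s)}=sM\sqrt{2\pi nV_s}$. Then $\ln\beta=nm_s+O(\ln n)$ and
\[
M/\beta\sim e^{-nD(P_s\|P)}(2\pi s^2nV_s)^{-1/(2s)} .
\]
With $K=K_\gamma(s)$, we must show that $\beta\Delta_n/M\to sK/(1-s)$. Let $u_x=\beta P^n(x)$ and $\nu(du)=su^{-1-s}du$. Lemma~\ref{lem:llt} becomes
\begin{equation}\label{eq:nu}
\frac1M\sum_x\varphi(u_x)\to\int\varphi\,d\nu .
\end{equation}
Let $T:(0,\infty)\to(0,1)$ be the inverse of $t\mapsto N(t)^{-1/s}$, so that $\nu(T>t)=N(t)$. Let $w(t)=K^{-1}\int_0^t\hat b^{1/s}$. By Fubini's theorem and~\eqref{eq:avg},
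\begin{gather}
\int T\,d\nu=\int_0^1N=1,\qquad\int w(T)\,d\nu=\frac1K\int_0^1\hat b^{1/s}N=1,\label{eq:m1}\\
\int u\,\ell(T(u))\,d\nu=\int_0^1a(t)\int_0^{N(t)^{-1/s}}\!\!u\,\nu(du)\,dt=\frac s{1-s}\int_0^1aN^{1-1/s}=\frac{sK}{1-s}.\label{eq:m2}
\end{gather}

\emph{Part (d), converse.} By Lemma~\ref{lem:dff} and Proposition~\ref{prop:pack}, $w$ is dual feasible. The derivative of $u\ell(t)+Kw(t)$ in $t$ is $a(t)(N(t)^{-1/s}-u)$, so this function is minimized at $t=T(u)$. The minimum is at most $K$, its value at $t=1$. It is also $O(u\ln(1/u))$ as $u\to0$, because $T(u)=\Theta(u)$ there. So~\eqref{eq:nu} applies to all the integrands in~\eqref{eq:m1} and~\eqref{eq:m2}. Theorem~\ref{thm:conv} with $\lambda=K/\beta$ gives
\[
\frac{\beta\Delta_n}M\ge\frac1M\sum_x\big[u_x\ell(T(u_x))+Kw(T(u_x))\big]-K\to\frac{sK}{1-s}.
\]

\emph{Part (d), achievability.} Fix $\rho\in(0,1)$ and $0<\epsilon<1-\rho^s$, and let $t_x=T(\rho u_x)$. By~\eqref{eq:nu}--\eqref{eq:m2},
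\[
\frac{|\{x:t_x>t\}|}M\to\rho^sN(t),\qquad\frac1M\sum_xt_x\to\rho^s,\qquad\frac\beta M\bbE[\ell(t_{X^n})]\to\rho^{s-1}\frac{sK}{1-s}.
\]
We show that these sizes fit in $M$ bins for large $n$. The claim then follows from~\eqref{eq:pack} by letting $\rho\uparrow1$.

Take an i.i.d.\ sequence of the lists in Proposition~\ref{prop:pack}, and use the first $\lceil\rho^sM\rceil$ of them to divide as many bins into slots. Almost surely, the number of slots larger than $t$, divided by $M$, also tends to $\rho^sN(t)$. Both counts are monotone in $t$ and $N$ is continuous, so both converge uniformly on $[\epsilon,1]$. Fix such a realization. For some $k_n=o(M)$ and all $t\ge\epsilon$, the items larger than $t$ outnumber the slots larger than $t$ by at most $k_n$.

Give the $k_n$ largest items their own bins. Put the $i$th largest remaining item in the $i$th largest slot, for as long as the item exceeds $\epsilon$. This uses $(\rho^s+o(1))M\le M$ bins. Now insert the other items one at a time into any of the $M$ bins with enough room. If this failed, every bin would have load above $1-\epsilon$, contradicting $\sum_xt_x\sim\rho^sM$.

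\emph{Part (d), lattice sources.} Keep the same $\beta$, and let $\alpha>0$ be a small constant. By Lemma~\ref{lem:llt}, at least $(s\eta(\alpha e^\eta)^{-s}+o(1))M$ sequences have $u_x\ge\alpha$. Since $F$ is positive and increasing, $\sum_xF(u_x/\alpha)\ge2M$ for large $n$. Theorem~\ref{thm:conv} with $w(t)=t$ and $\lambda=\alpha/\beta$ gives $\Delta_n\ge\alpha M/\beta$.

Next, by the same lemma, the sizes $\min\{1,\alpha u_x\}$ sum to $(O(\alpha^s)+o(1))M\le M$. Theorem~\ref{thm:greedy} with $\delta=1$ gives
\[
\Delta_n\le\frac1\beta\sum_{x:\alpha u_x<1}u_x\ln\frac2{\alpha u_x},
\]
which is $O(M/\beta)$ by Lemma~\ref{lem:llt}.
\end{IEEEproof}

For non-lattice sources, Theorem~\ref{thm:main} locates the effect of the focal term. By Proposition~\ref{prop:G}, there is a single rate in $(m_2,H)$ at which $C_\gamma(s)=0$. Below that rate $\Delta_n$ is eventually negative, and above it $\Delta_n$ is eventually positive. Under the log loss, by contrast, $\Delta_n$ is never negative. At rates above $H$, the focus parameter enters only through the factor $K_\gamma(s)$.

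\subsection{Examples}
\begin{exa}[Uniform sources]\label{ex:unif}
Let $P$ be uniform, $M\le|\cX|$ and $k=\lfloor|\cX|/M\rfloor$. The function $Z(j)=j\ell(1/j)$ is convex and increasing, with $Z(1)=0$. Let $\alpha j-\lambda_0$ be the line that agrees with $Z$ at $k$ and $k+1$; then $\lambda_0\ge\alpha>0$. The function $w=(\alpha-\ell)^+/\lambda_0$ is dual feasible. Indeed, if $j$ masses have $w>0$, Jensen's inequality bounds their contribution by $(\alpha j-Z(j))/\lambda_0\le1$. Taking $\lambda=\lambda_0/|\cX|$ in~\eqref{eq:conv}, and comparing with a code whose cells have $k$ or $k+1$ symbols, gives
\[
d^*(M;\gamma)=\underline d(M;\gamma)=\alpha-\lambda_0M/|\cX| .
\]
For $|\cX|=3$ and $M=2$, a case computed by exhaustive search in~\cite{DC}, this equals $\frac23\,2^{-\gamma}\ln2$. The converse in~\eqref{eq:DC} is zero here for all $\gamma\ge2$, since $h_\gamma\ge(1-2^{-\gamma})\ln2$.
\end{exa}

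\begin{exa}[A transition at high rates]
Let $\gamma\ge1$. As $s$ goes from $0$ to $1$, $\|a\|_s$ increases from $\exp\int_0^1\ln a$ to $\infty$. Strict concavity of $\ln(t\Phi(t))$ gives
\[
\int_0^1\ln a-\ln a(\tfrac12)<(1-\gamma)(1-\ln2)\le0 .
\]
So $\|a\|_s=a(\frac12)$ at a unique $s_\gamma\in(0,1)$. For $s\ge s_\gamma$ we have $K_\gamma(s)=\|a\|_s$, and the linear function $w(t)=t$ is asymptotically optimal in Theorem~\ref{thm:main}(d). Only the total size of the items matters in this range. For $s<s_\gamma$, that is, at rates above $H(P_{s_\gamma})$, the function $\hat b$ is not constant, and Jensen's inequality gives $K_\gamma(s)>\|a\|_s$. Here $N(\frac12)=1$, which reflects the fact that a bin holds at most one item larger than $\frac12$.
\end{exa}

\section{Conclusion}\label{sec:concl}
Viewing a code as a packing determines the single-shot limit under the focal loss up to $O(\log M)$ messages. For non-lattice memoryless sources and $\gamma>0$, it also gives the leading correction to the distortion-rate function at all rates below $\ln|\cX|$ but one.

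Two cases remain open. At the rate where $C_\gamma(s)=0$, Theorem~\ref{thm:main} only bounds $|\Delta_n|$ from above. For lattice sources, we obtain the order of $\Delta_n$ at rates above the entropy but not its constant, and we have not located the zeros of the coefficient that replaces $C_\gamma(s)$.

\appendices
\section{Proof of Proposition~\ref{prop:pack}}\label{app:pack}
The proof rests on the following property of the focal loss, which is established in Appendix~\ref{app:shape}.

\begin{lemma}\label{lem:shape}
Let $0<s<1$ and $0<t<\frac12$. If $b'(t)<0$, then $b''(t)>0$.
\end{lemma}

A random list has \emph{intensity} $e$ if the expected number of its entries in any Borel set is the integral of $e$ over that set. The next lemma is the perfect packing argument of~\cite{Kar,Lou}. We include the proof because our intensity has infinite mass.

\begin{lemma}\label{lem:perfect}
Let $e\ge0$ be non-increasing on $(0,t_0)$ and zero elsewhere, with $W=\int te(t)\,dt\in(0,\infty)$. For every $B\ge t_0$, there is a random finite list with sum $B$ and intensity $Be/W$.
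\end{lemma}
\begin{IEEEproof}
Let $U$ be uniform on $(0,1)$ and $U'=U+\frac12\bmod1$. The lists $(U,1-U)$ and $(U,U',\frac32-U-U')$ have uniform entries and constant sums. By concatenation and an affine map, for any $k\ge2$ and any interval centered at $B/k$, there is a list of $k$ entries, each uniform on that interval, with sum $B$.

Given $0<h\le B$, choose $k\ge2$ with $B/k<h\le B/(k-1)$. Let $h'=2B/k-h$, which lies in $[0,B/k)$. Split off the interval $(h',h)$, and repeat with $h'$ unless $h'=0$. Since $k$ increases at each step, this divides $(0,h)$ into intervals $J_i$ centered at points $B/k_i$. Mixing the corresponding lists with weights proportional to $|J_i|/k_i$ gives a constant intensity on $(0,h)$. The sum is $B$, so the constant is $2B/h^2$.

Finally, write $e(t)=\omega((t,t_0])$ almost everywhere, for a measure $\omega$ on $(0,t_0]$. Draw $h$ from the probability measure $h^2\omega(dh)/(2W)$ and use the list just built.
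\end{IEEEproof}

\emph{Part 1.} By Lemma~\ref{lem:shape} and $b(0^+)=\infty$, there is a $t_0\in(0,\frac12]$ such that $-b'$ is positive and decreasing on $(0,t_0)$, and $b'\ge0$ on $[t_0,\frac12]$. The function $t^2\bar b'(t)=t(b(t)-\bar b(t))$ vanishes at $0^+$ and has derivative $tb'(t)$. It is therefore negative on $(0,t_0]$. Since $b$ is analytic and not constant, it is strictly increasing on $[t_0,\frac12]$.

Thus $t^\star$ is unique and $t^\star\ge t_0$. Moreover, $t^\star<\frac12$ exactly when $b(\frac12)>\bar b(\frac12)$, that is, when $a(\frac12)>\|a\|_s$. In that case $\bar b(t^\star)=b(t^\star)$. The claims on $\hat b$ follow, and so does $N(\frac12)=b(\frac12)/\hat b(\frac12)\le1$. On $(t^\star,1-t^\star)$ we have $N(t)=2/(1+(a(1-t)/a(t))^s)$, and elsewhere $N$ is proportional to $a^s$. This gives the claim on $N$.

\emph{Part 2.} Let $\phi=-N'$. For $0<t<\frac12$, let
\[
e(t)=\phi(t)-\phi(1-t)=-2\,(b/\hat b)'(t),
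\]
and let $e=0$ elsewhere. Then $e=-2b'/\bar b(t^\star)$ on $(0,t^\star)$ and $e=0$ beyond $t^\star$. So the positive part $e^+$ is as in Lemma~\ref{lem:perfect}, and the negative part $e^-$ vanishes on $(0,t_0)$. Draw a partial list as follows, with $t$ ranging over $(0,\frac12)$:
\begin{itemize}
\item the pair $(t,1-t)$, with density $\min\{\phi(t),\phi(1-t)\}$;
\item the single entry $1-t$, with density $e^-(t)$;
\item the empty list, with probability $1-N(\frac12)$.
\end{itemize}
The first two densities add up to $\phi(1-t)$, whose integral is $N(\frac12)$. So this is a probability distribution, and the partial list has intensity $\phi-e^+$. Its unused space $B$ is either zero or at least $t_0$. Since $\int t\phi=\int N=1$, we have $\bbE[B]=\int te^+=:W$. Filling this space by Lemma~\ref{lem:perfect} adds the intensity $\bbE[B]e^+/W=e^+$. The completed list has sum one and intensity $\phi$. \hfill$\blacksquare$

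\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
The notation introduced here is local to this appendix. Let $\mu(t)=-t\Phi'(t)/\Phi(t)$ and $\psi=-a'/a$, so that $\psi(t)=\gamma/(1-t)+\mu(t)/t$.

\emph{Step 1: an integral representation.} We use the classical representation of a Stieltjes function through its argument. By~\eqref{eq:a}, $\Phi$ extends analytically off $(-\infty,0]$ and has negative imaginary part in the upper half-plane. So $-\frac1\pi\arg\Phi$ is bounded and harmonic there. Its boundary value is $0$ on the positive axis, and at $-y<0$ it is
\[
\theta(y)=\frac12+\frac1\pi\arctan\left(\frac1\pi\Big(\ln y+\frac{1+y}{\gamma y}\Big)\right)\in(0,1).
\]
Write Poisson's formula at $t+i\epsilon$, divide by $\epsilon$, and let $\epsilon\to0$. Integrating by parts with $\theta(0^+)=1$, we get
\begin{equation}\label{eq:mu}
\mu(t)=\int_0^\infty\frac{t\,\theta(y)}{(t+y)^2}\,dy=1+\int_0^\infty\frac{t\,\theta'(y)}{t+y}\,dy .
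\end{equation}
Differentiation gives $y\theta'(y)=\pi^{-2}(1-\frac1{\gamma y})\sin^2(\pi\theta(y))$. Thus $\theta'$ is negative before $1/\gamma$ and positive after it, and
\begin{equation}\label{eq:theta}
y\theta'(y)\le\frac1{\pi^2}\Big(1-\frac1{\gamma y}\Big)^+,\qquad y\theta'(y)\le\frac{\theta(y)}4 .
\end{equation}
The second bound uses $\sin^2x\le\pi x/4$. To check this, bound $\sin^2x$ by $x^2$ on $[0,\frac\pi4]$, by $\frac12+x-\frac\pi4$ on $[\frac\pi4,\frac4\pi]$, and by $1$ afterwards.

\emph{Step 2: symmetrization.} For $0<t<\frac12$, put
\[
v=1-t,\quad z=tv,\quad r=\ln(v/t),\quad\xi=v-t=\tanh(r/2),\quad\zeta=y(1+y).
\]
Let $p=v\mu(t)+t\mu(v)$ and $q=(v\mu(t)-t\mu(v))/\xi$, and let a dot denote $d/dz$. Since $(t+y)(v+y)=z+\zeta$, the two forms of~\eqref{eq:mu} give
\begin{align*}
p&=z\int_0^\infty\theta\,\frac{(t+y)^2+(v+y)^2}{(z+\zeta)^2}\,dy,&\dot p&=\int_0^\infty\theta'\,\frac{\zeta(1+2y)}{(z+\zeta)^2}\,dy,\\
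q&=z\int_0^\infty\theta\,\frac{1+2y}{(z+\zeta)^2}\,dy\in(0,1),&\dot q&=\int_0^\infty\theta'\,\frac{\zeta}{(z+\zeta)^2}\,dy .
\end{align*}
The first bound in~\eqref{eq:theta}, with $1/\zeta\le1/y$ and $(1+2y)/\zeta\le2/y$, gives
\begin{equation}\label{eq:abs}
\dot p\le\gamma/\pi^2,\qquad\dot q\le\gamma/(2\pi^2).
\end{equation}
The second, with $(t+y)^2+(v+y)^2\ge(1+2y)^2/2$, gives the first two inequalities in
\begin{equation}\label{eq:rel}
z\dot p\le p/2,\qquad z\dot q\le q/4,\qquad q\ge3p/4 .
\end{equation}
For the third, \eqref{eq:mu} and~\eqref{eq:theta} give $t\mu'(t)\le\mu(t)/4$ on $(0,1)$. Hence $\mu(v)\le e^{r/4}\mu(t)$, and $\xi q/p\ge\tanh(3r/8)\ge3\xi/4$.

We also claim that
\begin{equation}\label{eq:small}
\dot p\le0\quad\text{and}\quad\dot q\le0\qquad\text{if }\gamma\le2 .
\end{equation}
From $\Phi(1)=1+\gamma$, $\Phi'(1)=-1-\gamma/2$ and $\Phi''(1)=2+2\gamma/3$, we find
\[
\int_0^\infty\frac{y\,\theta'(y)}{(1+y)^2}\,dy=\mu'(1)=\frac{\gamma(\gamma-2)}{12(1+\gamma)^2}\le0 .
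\]
The integrands of $\dot q$ and $\dot p$ equal this integrand times $k_j(y)=(1+y)^3(1+2y)^j/(z+\zeta)^2$, with $j=0$ and $j=1$ respectively. Each $k_j$ is decreasing, since its logarithmic derivative is at most $\frac3{1+y}+\frac1{y+1/2}-\frac4{y+1/2}<0$. By the sign pattern of $\theta'$, each integral is at most $k_j(1/\gamma)\mu'(1)\le0$.

\emph{Step 3: a differential inequality.} We have $z(\psi(v)+\psi(t))=\gamma+p$ and $z(\psi(v)-\psi(t))=\xi(\gamma-q)$. Let $\kappa=(\gamma-q)/(\gamma+p)<1$, and define
\[
I=\ln\frac{a(t)}{a(v)}>0,\qquad L=\ln\frac{\psi(v)}{\psi(t)}=2\operatorname{artanh}(\kappa\xi).
\]
Write $I_r$ and $L_r$ for the derivatives in $r$. Since $dt/dr=-z$, we have $I_r=\gamma+p$. We show that
\begin{equation}\label{eq:key}
L_r\,I\le L\,I_r\qquad\text{whenever }L>0 .
\end{equation}
Here $0<\kappa<1$. Let $S=\sinh^2(r/2)=\xi^2/(4z)$ and $\varepsilon=1-\kappa^2$. Let $p^*$ be the supremum of $p$ over arguments in $[z,\frac14)$, and put
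\[
A_1=2Sz\left(\frac{\dot q}{\gamma-q}+\frac{\dot p}{\gamma+p}\right)^+,\qquad A_2=\frac{p^*-p}{\gamma+p}.
\]
Using $dz/dr=-z\xi$ and $d\xi/dr=(1-\xi^2)/2$, we obtain
\[
L_r\le\frac{\kappa(1+A_1)}{1+\varepsilon S},\qquad I\le rI_r(1+A_2),\qquad
L=\int_0^r\frac{\kappa\,dx}{1+\varepsilon\sinh^2(x/2)}\ge\frac{\kappa r}{1+\varepsilon S/3}.
\]
In the integral, $\kappa$ and $\varepsilon$ are held fixed. The last step uses $\sinh^2(x/2)\le Sx^2/r^2$ and Jensen's inequality. So~\eqref{eq:key} follows from
\begin{equation}\label{eq:goal}
(1+A_1)(1+A_2)\le1+\frac{2\varepsilon S}{3+\varepsilon S},
\end{equation}
which we verify in three cases.
\begin{enumerate}
\item Suppose that $\gamma\le2$. Then $A_1=A_2=0$ by~\eqref{eq:small}.
\item Suppose that $\gamma>2$, and that $\varepsilon\ge\frac15$ or $\varepsilon S\ge\frac14$. By~\eqref{eq:abs} and $\gamma-q>\gamma/2$, we have $A_1\le\xi^2/\pi^2$ and $A_2\le\xi^2/(4\pi^2)$. The left side of~\eqref{eq:goal} is then at most $1+\frac2{15}\xi^2$. The fraction on the right equals $2\varepsilon\xi^2/(3(1-\xi^2)+\varepsilon\xi^2)$, which is at least $\frac2{15}\xi^2$ if $\varepsilon\ge\frac15$. It is at least $\frac2{13}$ if $\varepsilon S\ge\frac14$.
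\item Suppose that $\varepsilon<\frac15$ and $\varepsilon S<\frac14$. Then $\kappa>\frac89$. By~\eqref{eq:rel}, $p^*\le p/\sqrt{4z}=p\sqrt{1+S}\le p(1+S/2)$, and
\[
A_1+A_2\le\frac S{\gamma+p}\left(\frac9{16}q+\frac32p\right)\le\frac{11}{10}\,\frac{S(p+q)}{\gamma+p}=\frac{11}{10}\,\frac{\varepsilon S}{1+\kappa}\le0.59\,\varepsilon S .
\]
The left side of~\eqref{eq:goal} is at most $(1+0.295\,\varepsilon S)^2\le1+0.612\,\varepsilon S$. The right side is at least $1+\frac8{13}\varepsilon S$, and $\frac8{13}>0.615$.
\end{enumerate}

\emph{Step 4: conclusion.} Fix $t$. Let $\sigma_s=s\psi^2-\psi'$ and $\Psi(s)=e^{sI}\sigma_s(t)+\sigma_s(v)$. Then
\[
2b'(t)=-s\,a(v)^s\big(e^{sI}\psi(t)-\psi(v)\big),\qquad2b''(t)=s\,a(v)^s\,\Psi(s).
\]
So $b'(t)<0$ implies $s>s_0:=\max\{L/I,0\}$.

We first check that $\Psi(s_0)\ge0$. If $L>0$, then $e^{s_0I}=\psi(v)/\psi(t)$, and~\eqref{eq:key} gives
\[
\Psi(s_0)=\frac{\psi(v)}z\,(s_0I_r-L_r)\ge0 .
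\]
If $L\le0$, then $\gamma\le q<1$. In this case $\Psi(0)=-\frac d{dt}[(q-\gamma)\xi/z]\ge0$, by~\eqref{eq:small} and because $\xi/z$ is decreasing in $t$.

Next, let $k(x)=\mu(x)/x$. By~\eqref{eq:mu}, both $k$ and $-k'$ are positive and decreasing. Therefore
\[
(1-x)^2\sigma_{s_0}(x)=s_0\big(\gamma+(1-x)k(x)\big)^2-\gamma-(1-x)^2k'(x)
\]
is decreasing on $(0,1)$. If $\sigma_{s_0}(t)$ were negative, then $\sigma_{s_0}(v)$ would be negative too, contradicting $\Psi(s_0)\ge0$. So $\sigma_{s_0}(t)\ge0$. Since $e^{sI}$, $\sigma_s(t)$ and $\sigma_s(v)$ all increase strictly with $s$, it follows that $\Psi(s)>\Psi(s_0)\ge0$. Hence $b''(t)>0$. \hfill$\blacksquare$

\end{document}
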